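# Damped limited-memory shifted variable metric methods can converge to nonstationary points of smooth nonconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the variationally-derived limited-memory methods of Vlček and Lukšan with a damped shift, $m$ stored columns and $N\ge m+2$ variables. We show that they can converge to a nonstationary point of an infinitely differentiable nonconvex function with bounded level sets. The initial matrix is the identity, and every line search returns the first local minimizer. Without balancing, this holds for $m\ge4$ and every rule that obeys the damping condition. For the balanced methods, it holds for $m\ge10$ and relative shifts comparable with the damping factor, including the choice proposed by their authors. The standard BFGS and DFP methods cannot fail in this way.

**Keywords**

Unconstrained minimization, shifted variable metric methods, limited-memory methods, exact line search, counterexample

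## 1 Introduction

A variable metric (VM) method for minimizing a smooth function $f:\mathcal R^N\to\mathcal R$ computes points $x_{k+1}=x_k+s_k$, $k\ge1$, where

$$s_k=-t_kH_kg_k,\qquad t_k>0,\tag{1.1}$$

$g_k=\nabla f(x_k)$ and $H_k$ is symmetric positive definite. We write $f_k=f(x_k)$ and $y_k=g_{k+1}-g_k$. The stepsize is usually required to satisfy

$$f_{k+1}-f_k\le\varepsilon_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\varepsilon_2g_k^Ts_k,\tag{1.2}$$

where $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. We call the line search *exact* if $x_{k+1}$ is the first local minimizer of $f$ on the search ray.

Without convexity, the gradients need not tend to zero; see Powell [8], Dai [2], Mascarenhas [6] and, more recently, [3]. The iterates in [2], [6], [8] do not converge. Neither do those of the uniformly convex example for the DFP method with inexact searches in [5].

A weaker guarantee survives for exact line searches: *if the iterates converge, their limit is stationary*. Pu and Yu [9] proved this for the DFP method on smooth functions, and Dixon's theorem [4] transfers it to the BFGS method. Powell [7] proved it for the Polak–Ribière method. Limits that are not optimal are known for the limited-memory BFGS method on nonsmooth functions, see [1].

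Vlček and Lukšan [11] introduced the limited-memory shifted VM methods VAR1 and VAR2, together with balanced versions of them. Their convergence theorems require uniform convexity, a damping condition that bounds the relative shift from above, and a positive lower bound for this shift. Their rule for choosing the shift enforces the damping, but not the lower bound.

We show that, with damping alone, not even the weaker guarantee extends to nonconvex functions. Theorem 2.3 gives convergence to a nonstationary point of a $C^\infty$ function, with exact line searches and $N\ge m+2$, in two cases:

- for $m\ge4$ without balancing, whatever damped shifts are used;
- for $m\ge10$ with the shift rule of [10], [12] and any of the three balancing parameters of [11].

As in [2], [5], [6], [8], we prescribe the iterates and gradients first and interpolate them afterwards. Section 2 contains the results and their proofs, and Section 3 discusses their scope.

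## 2 Limit points of shifted variable metric methods

The shifted methods use $H_k=\zeta_kI+A_k$, where $\zeta_k>0$ and $A_k$ is positive semidefinite. We start with $\zeta_1=1$, $A_1=0$. The index $k$ is usually dropped, and $+$ stands for $k+1$. Let $B=H^{-1}$ and

$$a=y^THy,\quad \hat a=y^Ty,\quad b=s^Ty,\quad h=g^THg,\quad \bar h=g^TAg,\quad v=-Hg/h .$$

Thus $v^Tg=-1$, and $s=bv$ whenever $s^Tg_+=0$. For a relative shift $\mu\in(0,1)$ we put $\sigma=\mu b/\hat a$, $\tilde s=s-\sigma y$ and $\tilde b=(1-\mu)b$. The damping factor is $\varepsilon=\sqrt{\zeta\hat a/a}$, and $\varphi$ is the angle between $s$ and $y$.

We consider the updates

$$\zeta_+=\varrho\sigma,\qquad A_+=\gamma V\bar AV^T+\varrho\tilde\varrho\,\frac{\tilde s\tilde s^T}{\tilde b},\qquad V=I-\frac{wy^T}{w^Ty},\tag{2.1}$$

with positive scaling, correction and balancing parameters $\gamma,\varrho,\tilde\varrho$. The first $m$ iterations use the shifted BFGS update, for which $\bar A=A$ and $w=\tilde s$. For $k>m$,

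$$\bar A=A-\frac{Agg^TA}{\bar h},\qquad w=\tilde s+\beta ABs,\qquad \beta\,y^TABs\ge0 .\tag{2.2}$$

This is formula (2.23) of [11] with the choice (2.19) made there. The value $\beta=0$ gives VAR2. Method VAR1, that is, (2.20) of [11] with the sign recommended there, corresponds to another admissible value of $\beta$.

**Assumption 2.1.** *The parameters of iteration $k$ are arbitrary functions of the data $x_i,f_i,g_i$, $i\le k+1$. For some $\delta\in(0,1)$ they satisfy $\delta\le\gamma_k,\varrho_k\le1/\delta$, and $\mu_k\le\varepsilon$ in every iteration $k>m$.*

**Assumption 2.2.** *In every iteration, $\delta\le\tilde\varrho\le1/\delta$.*

**Assumption 2.3.** *In every iteration $k\ge m$,*

$$\delta\varepsilon\le\mu\le\frac{\varepsilon}{1+\delta\sin\varphi},\qquad \delta\mu\le\tilde\varrho\le\frac{\mu}{\delta(1-\mu)} .$$

Assumption 2.2 covers the methods without balancing, where $\tilde\varrho=1$. Assumption 2.3 covers the rule $\mu=\varepsilon/(1+\sin\varphi)$ of [10], [12] combined with any of the choices $\tilde\varrho=\nu,\ \varepsilon,\ \sqrt{\nu\varepsilon}$ of [11], where $\nu=\mu/(1-\mu)$.

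### 2.1 Two cases with stationary limits

The first two results show what a counterexample needs: the relative shifts must tend to zero, and more than one column must be stored.

**Theorem 2.1.** *Let (1.1), the second inequality in (1.2) and $\mu\le\varepsilon$ hold. Then, for any update, $|y|\ge(1-\varepsilon_2)\mu|g|$. Hence convergent iterates have a stationary limit unless $\mu_k\to0$.*

**Proof.** The Schwarz inequality gives $(s^Tg)^2=h\,s^TBs\ge\zeta|g|^2b^2/a$. Since $b\ge(1-\varepsilon_2)|s^Tg|$, we get $a\ge(1-\varepsilon_2)^2\zeta|g|^2$. Now use $\hat a\ge\mu^2a/\zeta$. □

**Theorem 2.2.** *Let $m=1$, so that $A_+=\varrho\tilde\varrho\tilde s\tilde s^T/\tilde b$. Let Assumption 2.1 and one of Assumptions 2.2, 2.3 hold, and let the line search be exact. Then convergent iterates have a stationary limit.*

**Proof.** We adapt the argument of [7]. Suppose that $g_k\to g_*\ne0$. Then $y_k\to0$, so $\mu_k\to0$ by Theorem 2.1, and $\tilde\varrho_k$ is bounded. We have

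$$H_+g_+=\zeta_+\big(g_+-\tilde\varrho\,\tilde s\,y^Tg_+/\tilde b\big),\qquad h_+\ge\zeta_+|g_+|^2,\qquad |\tilde s|\le|s| .$$

Therefore $|v_+|\le\big(1+\tilde\varrho|y||v|/(1-\mu)\big)/|g_+|$, and $v_k$ is bounded. This contradicts $v_k^Ty_k=1$. □

### 2.2 A special limited-memory step

From now on, Assumption 2.1 and one of Assumptions 2.2, 2.3 hold, $m\ge4$ and $N\ge m+2$. We prescribe the step lengths and gradients so that $s^Tg_+=0$, and we put $f_+=f-b/2$. A function with these data is constructed in Section 2.6.

The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $\delta,m,N$ and on the first $m-1$ iterations, which are fixed once and for all. Symbols $\kappa,\kappa'$ denote positive numbers $\asymp1$, possibly different at each occurrence.

For $k>m$ we write $\bar A=EE^T$, $E=(u_1,\dots,u_{m-1})$, and call the $u_i$ *columns*. They are orthogonal to $g$. Matrix $E$ may be multiplied on the right by any orthogonal matrix.

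**Lemma 2.1.** *Let $k>m$, $1/2\le|g|\le2$ and*

$$\zeta|g|^2\le\bar h .\tag{2.3}$$

*Select a column $u$, and let $s=bv$, $b>0$. Let $y$ be orthogonal to the other columns, and let*

$$v^Ty=1,\qquad u^Ty=\xi\ne0,\qquad y^Tg_+=0,\qquad |y|=Y\le1/4.\tag{2.4}$$

*Then $s^Tg_+=0$, $|g_+|^2=|g|^2-Y^2$, and the following statements hold.*

*(a) We have*

$$\bar h_+\asymp\xi^2,\qquad \zeta_+\asymp\mu b/Y^2,\qquad \mu\lesssim Y\sqrt{\zeta/(\bar h+\xi^2)} .\tag{2.5}$$

*Under Assumption 2.3, the last relation holds with $\asymp$.*

*(b) The columns of $\bar A_+$ are the unselected columns multiplied by $\sqrt\gamma$, and a new column $q=\alpha(v+O(1))$, where $\alpha>0$ and $\alpha^2\asymp\tilde\varrho b$.*

*(c) If (2.3) holds at the new point, then $v_+=\kappa(v-\kappa'u/\xi)+O(1)$.*

**Proof.** Conditions (2.4) give $v^Tg_+=0$, $y^Tg=-Y^2$ and $g^Tg_+=|g_+|^2=|g|^2-Y^2$. From $Ag=-hv-\zeta g$ we obtain

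$$a=\zeta Y^2+\xi^2+(h-\zeta Y^2)^2/\bar h,\qquad \bar h\le h-\zeta Y^2\le2\bar h .$$

Hence $a\asymp\bar h+\xi^2$, which proves the assertions on $\mu$ and $\zeta_+$. Moreover, $a\ge\bar h\ge\zeta|g|^2$, so $\mu\le Y/|g|\le1/2$.

We have $\tilde s=b(v-\mu y/Y^2)$ and $ABs=b(v+\zeta g/h)$. Both vectors have a positive inner product with $y$. Thus $\beta\ge0$, and $\hat w=w/w^Ty$ is a convex combination of

$$\frac{v-\mu y/Y^2}{1-\mu}\qquad\text{and}\qquad\frac{v+\zeta g/h}{1-\zeta Y^2/h}.$$

Their inner products with $g_+$ are $0$ and $\zeta|g_+|^2/(\bar h+\zeta|g_+|^2)\le1/2$. Consequently $\hat w=\kappa v+O(1)$ and $\theta=1-\hat w^Tg_+\in[1/2,1]$.

Matrix $V$ fixes the unselected columns and maps $u$ to $u-\xi\hat w$. The unselected columns and $\tilde s$ are orthogonal to $g_+$, whereas $(u-\xi\hat w)^Tg_+=\theta\xi$. Therefore

$$A_+g_+=\gamma\theta\xi(u-\xi\hat w),\qquad \bar h_+=\gamma\theta^2\xi^2,$$

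and passing from $A_+$ to $\bar A_+$ removes exactly the term generated by $u-\xi\hat w$. This proves (a) and (b). Finally,

$$v_+=(\gamma\theta\xi^2/h_+)(\hat w-u/\xi)-\zeta_+g_+/h_+,$$

which gives (c). □

We divide the iterations $k>m$ into *periods* of three steps, numbered $j=j_0,j_0+1,\dots$, with $j_0$ large. In period $j$ we use

$$n=2^{j^{3/2}},\qquad Y=2^{-j^{5/4}},\qquad |s_{k+1}|=|s_k|/100.\tag{2.6}$$

A prime marks a quantity at the beginning of the next period, and $o(1)$ refers to $j\to\infty$. Thus $2^j$, $1/Y$ and $n'/n$ are all $n^{o(1)}$. Initially $|g|$ will be close to one, so it stays in $[1/2,2]$.

We always choose the sign of $\xi$ so that $\xi\,u^Tv\le0$. Since $|v|$ will be large, Lemma 2.1(c) then gives $s^Ts_+>0$.

**Lemma 2.2.** *Let $Z$ be an $N\times m$ matrix formed by $v$ and by nonzero multiples of all columns, the selected column appearing as $cu$. If the smallest singular value of $Z$ is at least $n(1+|c\xi|)$, then a vector $y$ as in Lemma 2.1 exists.*

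**Proof.** The linear conditions on $Z^Ty$ have a solution $y^\circ$ in the range of $Z$ with $|y^\circ|\le1/n$. Since $Z^Tg=(-1,0,\dots,0)^T$, the projection of $g$ on this range also has norm at most $1/n$. We add to $y^\circ$ a vector $y^\perp$ orthogonal to the range, such that

$$g^Ty^\perp=-Y^2-g^Ty^\circ=O(Y^2),\qquad |y^\perp|^2=Y^2-|y^\circ|^2 .$$

This is possible because the orthogonal complement has dimension at least two, and the projection of $g$ on it has norm at least $1/4$. □

### 2.3 Starting iterations

The $m$-th step depends on a small number $\omega$ and a large number $\Gamma$. After this step we change units, dividing points and gradients by $\Gamma$ and function values by $\Gamma^2$. This leaves $H$, the updates and the bounds on the parameters unchanged.

**Lemma 2.3.** *The first $m$ steps can be chosen so that, in the new units, they are linearly independent, have total length at most $m/\Gamma$, and span a subspace that does not contain $v_{m+1}$. At $k=m+1$, inequality (2.3) holds and*

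$$|g|=1+O(1/\Gamma),\qquad |v|\asymp\Gamma,\qquad \zeta\lesssim\omega/\Gamma^2 .$$

*Matrix $\bar A$ has rank $m-1$. Its $m-2$ largest eigenvalues are $\gtrsim1$, the next one is $\gtrsim\omega$, and the angle between $v$ and its range is $\gtrsim1$. These estimates are uniform for small $\omega$ and large $\Gamma$.*

*Under Assumption 2.3, with constants depending also on $\omega$, all nonzero eigenvalues of $\bar A$ are $\asymp1$, and $\zeta\asymp\bar h\asymp\Gamma^{-2}$.*

**Proof.** We work in the original units and denote the coordinate vectors by $e_i$. Let $x_1=0$, $g_1=e_1$. For $k<m$, take $|s_k|=1$ and let $g_{k+1}$ be a multiple of $e_{k+1}$ with $|g_{k+1}|^2>h_k/\zeta_k$.

By induction, the range of $A_k$ is spanned by $\tilde s_1,\dots,\tilde s_{k-1}$ and lies, together with $s_k$, in the span of $e_1,\dots,e_k$. Hence $s_k^Tg_{k+1}=0$. The $k$-th coordinate of $s_k$ and the $(k+1)$-th coordinate of $\tilde s_k$ are nonzero. Thus $s_1,\dots,s_m$ are independent, $A_m$ has rank $m-1$, and $A_mg_m\ne0$.

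Choose $z\ne0$ in the span of $e_1,\dots,e_m$ with $A_mz=0$. For $k<m$, the equality $z^T\tilde s_k=0$ reads

$$\sigma_kz^Tg_{k+1}=(\sigma_k-t_k\zeta_k)z^Tg_k,\qquad\text{where }\ \sigma_k=\mu_kt_kh_k/\hat a_k<t_k\zeta_k .$$

If $z^Tg_m=0$, this would force $z=0$. Therefore $z^Tv_m\ne0$, and we normalize $z$ by $z^Tv_m=1$. We set

$$s_m=\omega v_m,\qquad y_m=z+\Gamma e_{m+1}.$$

For $k=m$ we then have $s^Tg_+=0$, $b=\omega$ and $Ay=0$. With $\tilde v=v-\mu y/\hat a=v+O(1/\Gamma)$,

$$A_+=\gamma A+\frac{\varrho\tilde\varrho\omega}{1-\mu}\tilde v\tilde v^T,\qquad \tilde v^Tg_+=-\mu(1+O(\Gamma^{-2})),\qquad \zeta_+|g_+|^2\asymp\mu\omega .$$

Under Assumption 2.3 we have $\mu\asymp1-\mu\asymp\tilde\varrho\asymp1$, because $\varepsilon=1$ and $\sin\varphi\to1$ as $\Gamma\to\infty$. So $\tilde\varrho\asymp1$ under either assumption. The distance of $\tilde v$ from the range of $A$ is $\gtrsim1$. The eigenvalue estimates now follow from the formula for $A_+$ and interlacing.

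Next,

$$A_+g_+=\gamma Ag-\theta\tilde v,\qquad \theta\asymp\omega\mu/(1-\mu),\qquad \bar h_+\asymp1+\theta\mu .$$

Distinguishing $\mu\le1/2$ and $\mu>1/2$, we get $1+\theta\mu\asymp1+\theta\asymp|A_+g_+|$. Thus (2.3) holds for small $\omega$, and $|v_+|\asymp1$. The $(m+1)$-th coordinate of $H_+g_+$ is $(\zeta_++\theta\mu/\hat a)\Gamma\ne0$, so $v_+$ is not in the span of the steps.

Finally, let $g^\circ$ be the projection of $g_+$ on the range of $A_+$. It is bounded, since $Ag_+=Ag$ and $\tilde v^Tg_+$ are bounded. It is orthogonal to the range of $\bar A_+$, and $v_+^Tg^\circ\le-\bar h_+/h_+\le-1/2$. This gives the bound on the angle. The change of units completes the proof. □

### 2.4 Methods without balancing

The aim is to preserve (2.3) forever, so that the shift never turns the steps towards the negative gradient. By (2.5), one large value of $|\xi|$ damps the shift twice: first directly, and then through $\bar h_+$. It also makes two consecutive steps almost parallel. The other two steps of each period restore the lost independence while the shift is still small.

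**Lemma 2.4.** *Let $m\ge4$ and let Assumption 2.2 hold. Then infinitely many periods of steps as in Lemma 2.1 can be carried out, with (2.6), $|v|\gtrsim n^{20}$ and $|s_{m+1}|\ge3m/\Gamma$.*

**Proof.** At the beginning of a period, let $L=|v|$ and $b=|s|/L$. Let $\Omega$ be the $m$-dimensional volume spanned by $v,u_1,\dots,u_{m-1}$ after normalizing each of them to unit length. We prove by induction that (2.3) holds and

$$\begin{gathered}L\ge n^{20},\qquad \zeta\le bn^{-3},\qquad \Omega\ge C^{-(j-j_0+1)},\\ |u_1|^2\ge YbL^2,\qquad |u_2|^2\ge YbL^2n^{-10},\qquad |u_3|^2\ge YbL^2n^{-2},\end{gathered}\tag{2.7}$$

with a constant $C$ independent of $j_0$. In particular, $\Omega\ge1/n$.

For $j=j_0$, use Lemma 2.3 with $\omega=n^{-4}$ and large $\Gamma$, and take $|s_{m+1}|=3m/\Gamma$. Then $b\asymp\Gamma^{-2}$ and $bL^2\asymp1$. Choose orthogonal columns, with $u_2$ the shortest. All the conditions follow.

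*The three steps.* We select the current multiples $u$ of $u_1,u_2,u_3$ in turn, with

$$|\xi_1|=\frac{|u|}{n^{-5}L},\qquad |\xi_2|=\frac{|u|}{n^{-1}L},\qquad |\xi_3|=\frac{|u|}{2^jL}.$$

By (2.7),

$$\xi_1^2\ge bn^{10-o(1)},\qquad \xi_2^2\ge bn^{-8-o(1)},\qquad \xi_3^2\ge bn^{-2-o(1)}.\tag{2.8}$$

A superscript $(i)$ denotes a value after $i$ steps. The following relations are obtained successively for $i=1,2,3$. Once (2.3) is known after step $i$, Lemma 2.1 gives

$$v^{(i)}=\kappa(v+r_1+\dots+r_i)+O(1),\qquad q_i=\alpha_i\big(v+r_1+\dots+r_{i-1}+O(1)\big).\tag{2.9}$$

Here $r_i$ is parallel to $u_i$, and

$$|r_1|\asymp n^{-5}L,\qquad |r_2|\asymp n^{-1}L,\qquad |r_3|\asymp2^jL .$$

In particular, all three steps have $s^Ty\asymp b$, and $\alpha_i\asymp\sqrt b$.

Before the three steps, the normalized volumes are $\asymp\Omega$, $n^{-5}\Omega$ and $n^{-6}\Omega$, respectively. The errors in (2.9) change them only by $O(1/L)$. If all columns are scaled to length $L$, the matrix $Z$ of Lemma 2.2 therefore has smallest singular value $\gtrsim n^{13}$, while $|c\xi|\le n^5$. So the required vectors $y$ exist.

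To verify (2.3), use (2.5). Bound $\bar h+\xi^2$ from below by $\xi_1^2$ in the first step, by $\bar h^{(1)}\asymp\xi_1^2$ in the second and by $\xi_3^2$ in the third. This gives

$$\zeta^{(1)}\le bn^{-13/2+o(1)},\qquad \zeta^{(2)}\le bn^{-33/4+o(1)},\qquad \zeta^{(3)}\le bn^{-25/8+o(1)}.\tag{2.10}$$

By (2.8), $\zeta^{(i)}=o(\xi_i^2)$ in each case, so (2.3) holds after every step.

*The next period.* Combine $q_1,q_2,q_3$ using the normalized versions of the mutually orthogonal coefficient vectors

$$(\alpha_1,\alpha_2,\alpha_3),\qquad(-\alpha_2,\alpha_1,0),\qquad(-\alpha_1\alpha_3,-\alpha_2\alpha_3,\alpha_1^2+\alpha_2^2),$$

where the $\alpha_i$ include the accumulated factors $\sqrt\gamma$. For some $\theta_i\in[0,1]$, the resulting columns are

$$\begin{aligned}u_1'&=\kappa\sqrt b\,(v+\theta_1r_1+\theta_2r_2+O(1)),\\ u_2'&=\kappa\sqrt b\,(r_1+O(1)),\\ u_3'&=\kappa\sqrt b\,(r_2+\theta_3r_1+O(1)).\end{aligned}$$

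We have $L'\asymp2^jL$ and $b'\asymp2^{-j}b$. Since $2^jY\to0$, the three column bounds in (2.7) are reproduced. So is the bound on $L$, because $n'/n=2^{O(\sqrt j)}$. The bound on $\zeta$ follows from (2.10) and $25/8>3$.

Apart from scalar factors and errors, $v',u_1',u_2',u_3'$ arise from $r_3,v,r_1,r_2$ by a transformation of determinant one, and their lengths are comparable with those of these vectors. The other columns keep their directions. Hence $\Omega'\ge\kappa\Omega-O(n^5/L)\ge\Omega/C$. □

### 2.5 Balanced methods

With balancing, the new columns shrink together with the shift, and the preceding construction fails. We now make $|v|$ grow rapidly, by storing a column while $\mu$ is relatively large and selecting it when $\mu$ is small. Each period reduces the transverse volume of the columns. With enough columns, the volume needed for the next period decreases faster.

**Lemma 2.5.** *The conclusion of Lemma 2.4 also holds if $m\ge10$ and Assumption 2.3 is satisfied.*

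**Proof.** At the beginning of a period, define $L,b$ as before and write

$$E=F+vl^T,\qquad F^Tv=0 .$$

We may assume that $F$ has orthogonal columns $\bar u_i$, of lengths $\lambda_1\ge\dots\ge\lambda_{m-1}$. The induction hypothesis consists of (2.3) and

$$\zeta\ge bn^{-10},\qquad \bar h\le\max(\zeta/Y,\ bn^{-4}),\qquad |l|\le\sqrt b\,n^{-4},\tag{2.11}$$

$$\lambda_1\le\sqrt b\,Ln^{-3},\qquad \lambda_{m-1}\ge\sqrt b\,n^{30},\qquad \lambda_2\cdots\lambda_{m-1}\ge(\sqrt b\,n^{50})^{m-2}.\tag{2.12}$$

These imply $L\ge n^{33}$ and $\lambda_2\ge\sqrt b\,n^{50}$.

To start, fix a small $\omega$ in Lemma 2.3, then take $j_0$ large, and finally $\Gamma$ large. Put $b=\zeta n^9\asymp n^9/\Gamma^2$. We have $\bar h\asymp\zeta$, $\lambda_i\asymp1$, $|l|\lesssim1/\Gamma$ and $\sqrt bL\asymp n^{9/2}$. Thus (2.11) and (2.12) hold, and $|s_{m+1}|\asymp n^9/\Gamma$ exceeds $3m/\Gamma$.

*The three steps.* Define $\tau\in[0,10/3]$ by $n^{-3\tau}=\min(1,\zeta/b)$. We select $u_1$, then $u_2$, and then the column $q_1=\alpha_1(v+O(1))$ created by the first step. We take

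$$\xi_1^2=bn^{-\tau}/Y^2,\qquad \xi_2^2=bn^{20},\qquad \xi_3=-\alpha_1n^{-6}.$$

As before, the following relations are obtained step by step. Since $|l|=o(|\xi_1|)$, Lemma 2.1(c) gives

$$v^{(1)}=\kappa(v+r_1)+O(1),\qquad v^{(2)}=\kappa\big(v+(1+o(1))r_1+r_2\big)+O(1),\tag{2.13}$$

where $r_i=-\kappa\bar u_i/\xi_i$. By (2.12), $|r_i|=o(L)$. Hence all three steps have $s^Ty\asymp b$.

In Lemma 2.2, divide the old columns by $\sqrt b$ and each new column $q_i$ by $\alpha_i$. At each step, (2.13) shows that

$$Z=(v,\ F/\sqrt b)\,T+O(1),\qquad \|T^{-1}\|\lesssim n^{10}.$$

Indeed, $v,r_1,r_2$, as far as they occur, are recovered by bounded linear combinations, and $|\xi_i|/\sqrt b\le n^{10}$. Thus the smallest singular value of $Z$ is $\gtrsim n^{20}$, whereas $|c\xi|\le n^{10}$. So the vectors $y$ exist.

In the first step, (2.3) and (2.5) give $\mu\lesssim Yn^{-\tau}$, so that $\zeta^{(1)}\lesssim Y\xi_1^2$. On the other hand, (2.11) gives $\bar h+\xi_1^2\le n^{o(1)}\max(\zeta,bn^{-\tau})$, so that $\mu\ge n^{-\tau-o(1)}$. In the second and third steps, $\bar h+\xi^2\asymp bn^{20}$. Since $\tilde\varrho\asymp\mu$, Lemma 2.1 yields

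$$\begin{aligned}\zeta^{(1)},\ \alpha_1^2&=bn^{-\tau+o(1)},\\ \zeta^{(2)},\ \alpha_2^2&=bn^{-10-\tau/2+o(1)},\\ \zeta^{(3)},\ \alpha_3^2&=bn^{-15-\tau/4+o(1)}.\end{aligned}\tag{2.14}$$

Here $\xi_3^2=bn^{-12-\tau+o(1)}$, and $12+\tau<15+\tau/4$ uniformly for $\tau\le10/3$. Thus $\zeta^{(i)}=o(\xi_i^2)$ for each $i$, which proves (2.3) after every step.

*The next period.* The third step gives

$$v'=\kappa n^6v^\circ,\qquad v^\circ=v+O(n^{-6})r_1+O(n^{-6})r_2+O(1).$$

Hence $L'\asymp n^6L$ and $b'\asymp n^{-6}b$. Therefore

$$\zeta'=b'n^{-9-\tau/4+o(1)},\qquad \bar h'=b'n^{-6-\tau+o(1)},$$

and the first two conditions in (2.11) are reproduced.

Up to factors $\asymp1$, the remaining columns are $q_2,q_3$ and $\bar u_i+l_iv$, $i\ge3$. Subtract from them $\alpha_2v^\circ$, $\alpha_3v^\circ$ and $l_iv^\circ$, respectively. Apart from errors $O(\sqrt b)$, the first two become

$$R=(r_1,r_2)\,K\,\mathrm{diag}(\alpha_2,\alpha_3),\qquad K=\begin{pmatrix}1&1\\0&1\end{pmatrix}+o(1).$$

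Each of the others becomes $\bar u_i$ plus a combination of the columns of $R$ with coefficients $o(1)$, because $|l|n^{-6}=o(\alpha_3)$.

Consider the matrix $F^*=(R,\bar u_3,\dots,\bar u_{m-1})$. The range of $R$ is orthogonal to its other columns. By (2.14), both singular values of $R$ lie between $n^{-18}\lambda_2$ and $\lambda_1$, and their product is

$$\asymp\lambda_1\lambda_2\frac{\alpha_2\alpha_3}{|\xi_1\xi_2|}=\lambda_1\lambda_2\,n^{-45/2+\tau/8+o(1)} .$$

All singular values of $F^*$ are thus at least $\sqrt b\,n^{30}$, so the errors $O(\sqrt b)$ change them by factors $1+o(1)$. The same is true of the column operations with coefficients $o(1)$. It is also true of the projection on the orthogonal complement of $v'$, since the angle between $v$ and $v'$ is $o(1)$. Hence the singular values of $F'$ are comparable with those of $F^*$, and

$$\lambda_1'\lesssim\lambda_1,\qquad \lambda_{m-1}'\gtrsim\sqrt b\,n^{30},\qquad \lambda_2'\cdots\lambda_{m-1}'\ge n^{-45/2-o(1)}\lambda_2\cdots\lambda_{m-1}.$$

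Since $\sqrt{b'}\asymp n^{-3}\sqrt b$ and $\sqrt{b'}L'\asymp n^3\sqrt bL$, the first two conditions in (2.12) follow. The third follows from $3(m-2)\ge24>45/2$. Finally,

$$|l'|\lesssim(\alpha_2+\alpha_3+|l|)n^{-6}+\lambda_1/L'\lesssim\sqrt b\,n^{-9}\asymp\sqrt{b'}\,n^{-6},$$

which gives the last condition in (2.11). □

### 2.6 Convergence to a nonstationary point

In both constructions $\sum|s_k|<\infty$ and $\sum|y_k|<\infty$. Hence $x_k\to x_*$, $f_k\to f_*$ and $g_k\to g_*\ne0$. Let $\ell(x)=f_*+g_*^T(x-x_*)$.

**Lemma 2.6.** *For the data of Lemma 2.4 or Lemma 2.5, there is a $C^\infty$ function $f$ such that $f-\ell$ has compact support, $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. The function is strictly convex on each segment $S_k=[x_k,x_{k+1}]$, and $x_{k+1}$ is the first local minimizer on the corresponding ray.*

**Proof.** Call a sequence *flat* if it is $O(|s_k|^p)$ for every $p$. By (2.6), $y_k$ is flat. So are $g_k-g_*$, $b_k$, $g_*^Ts_k$ and $f_k-\ell(x_k)$.

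Let $k>m$. The segments following $S_k$ lie within $|s_k|/99$ of $x_{k+1}$. Since $s_k^Ts_{k+1}>0$, the distance from $x_{k+2}$ to $S_k$ is at least $|s_{k+1}|$. Together with Lemma 2.3 and $|s_{m+1}|\ge3m/\Gamma$, this shows that only consecutive segments meet, that they share only an end point, and that no segment contains $x_*$.

Choose disjoint balls centred at the points $x_k$, each meeting only the adjacent segments and not containing $x_*$. For large $k$, their radii can be $\rho_k=|s_k|/10$. Let $\chi$ be a smooth cutoff function, equal to one on the ball of radius $1/2$ and supported in the unit ball. Put

$$Q_k(x)=f_k+g_k^T(x-x_k)+\frac{\eta_k}{2}|x-x_k|^2,\qquad \eta_k=\frac1{10}\min\Big(\frac{b_{k-1}}{|s_{k-1}|^2},\frac{b_k}{|s_k|^2}\Big),$$

omitting the first entry for $k=1$, and define

$$f^\circ(x)=\ell(x)+\sum_k\chi\big((x-x_k)/\rho_k\big)\big(Q_k(x)-\ell(x)\big).$$

Next we choose a profile $\psi_k$ on $[0,1]$ with $\psi_k''>0$. It is to equal $Q_k(x_k+ts_k)$ for $t\le1/4$ and $Q_{k+1}(x_k+ts_k)$ for $t\ge3/4$. This requires

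$$\int_0^1\psi_k''\,dt=b_k,\qquad \int_0^1t\,\psi_k''\,dt=b_k/2 .$$

Interpolate the two prescribed values of $\psi_k''$, both in $(0,b_k/10]$, by a fixed smooth monotone transition. Then add multiples of two fixed nonnegative symmetric bumps, centred at $1/3$ and $2/3$ and supported in $(1/4,3/4)$. The missing mass lies in $[0.9b_k,b_k]$ and the missing first moment in $[0.45b_k,0.5b_k]$. Both multiples are therefore positive and $O(b_k)$.

The difference $D_k(t)=\psi_k(t)-f^\circ(x_k+ts_k)$ vanishes near $0$ and $1$, and we extend it by zero. Writing $x=x_k+ts_k+x^\perp$ with $s_k^Tx^\perp=0$, we add to $f^\circ$ the terms

$$D_k(t)\,\chi(x^\perp/\tilde\rho_k).$$

For large $k$, take $\tilde\rho_k=|s_k|/10$. The support of this term has $1/20\le t\le1-1/2000$. Segment $S_{k-1}$ has $t\le0$, the later segments have $t\ge1-1/9900$, and the earlier ones are too far away. Thus the support misses the other segments, all points $x_i$ and $x_*$. For the finitely many remaining $k$, small radii $\tilde\rho_k$ achieve the same.

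For each $p$, the $C^p$ norms of the terms of both series are flat. Their sum with $\ell$ is therefore a $C^\infty$ function. It equals $Q_k$ near $x_k$ and has the profile $\psi_k$ on $S_k$. Since $\psi_k'<0$ on $[0,1)$, $s_k^Tg_{k+1}=0$ and $\eta_{k+1}>0$, the last assertion follows. □

**Theorem 2.3.** *Consider a method (2.1)–(2.2) satisfying Assumption 2.1, with $N\ge m+2$. Suppose that either*

*(i) $m\ge4$ and Assumption 2.2 holds, or*

*(ii) $m\ge10$ and Assumption 2.3 holds.*

*Then there are a function $f\in C^\infty(\mathcal R^N)$, with bounded level sets and bounded second derivatives, and a point $x_1$ such that the method, started with $H_1=I$ and using exact line searches, is well defined and satisfies*

$$\sum_{k=1}^\infty|s_k|<\infty,\qquad x_k\to x_*,\qquad \nabla f(x_*)\ne0 .$$

*The function is strictly convex along each step. Conditions (1.2) hold for all admissible $\varepsilon_1,\varepsilon_2$.*

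**Proof.** Take the function of Lemma 2.6 and a ball $|x|<\rho$ containing all segments and the support of $f-\ell$. Add $\Psi(|x|)$, where $\Psi$ is smooth, $\Psi=0$ on $[0,\rho]$, $\Psi''>0$ on $(\rho,\infty)$ and $\Psi''=1$ for large arguments. The level sets and second derivatives are then bounded.

Return to the original units. By induction, the method reproduces the prescribed data and hence the same parameters. Conditions (1.2) follow from $s_k^Tg_{k+1}=0$ and $f_{k+1}-f_k=g_k^Ts_k/2$. □

If a general initial matrix is allowed, an arbitrarily small departure from convexity is enough.

**Corollary 2.1.** *In Theorem 2.3, let the parameters depend only on $H_k,g_k,s_k,y_k$. Then there is a convex $C^\infty$ function $f^c$, with bounded level sets and bounded second derivatives, that has the following property. For every $p\ge1$ there are $C^\infty$ functions $f$, arbitrarily close to $f^c$ in the $C^p$ norm and with the global minimizer as their only stationary point, on which the limited-memory iteration with exact line searches converges to a nonstationary point. The iteration starts from a suitable point and a suitable matrix $\zeta I+A$ with $\operatorname{rank}A=m$.*

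**Proof.** Let $f^c(x)=\ell(x)+\Psi(|x|)$. Add only those terms of the two series in Lemma 2.6 whose index is at least $K$, and start from $x_K,H_K$. The $C^p$ norm of the perturbation tends to zero as $K\to\infty$. On its support we have $\nabla f^c=g_*\ne0$, so for large $K$ it creates no stationary point. The only stationary point is then that of $f^c$, and it must be the global minimizer. □

## 3 Concluding remarks

The results do not contradict the theorems of [11], which assume uniform convexity and a positive lower bound for $\mu_k$. By Theorem 2.1, that lower bound together with damping excludes nonstationary limits even without convexity. By Theorem 2.3(i), no damped rule can guarantee the lower bound on all smooth functions when $m\ge4$, $N\ge m+2$ and $\tilde\varrho=1$.

Case (ii) includes the balanced methods at the memory sizes $m=10$ and $m=20$ tested in [11]. We do not claim that the bounds on $m$ are optimal. For the rule $\mu=\varepsilon/(1+\sin\varphi)$, the cases $m=2,3$ without balancing and $2\le m\le9$ with balancing are not decided here. The truncated version of VAR1 in Theorem 2.11 of [11] is not covered either.

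The constructed function depends on the parameter rule and is not analytic at $x_*$. Each step ends at the first local minimizer on its ray, which need not be the global one.

## Bibliography

[1] A. Asl, M.L. Overton: *Analysis of limited-memory BFGS on a class of nonsmooth convex functions*, arXiv:1810.00292, 2018.

[2] Y.-H. Dai: *Convergence properties of the BFGS algorithm*, SIAM J. Optim. 13 (2002) 693-701.

[3] R. Diao: *Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants*, arXiv:2609.09686, 2026.

[4] L.C.W. Dixon: *Quasi-Newton algorithms generate identical points*, Math. Programming 2 (1972) 383-387.

[5] B. Liu, Z. Wang, Z. Wen, Y. Yuan, L. Zhang: *On the nonconvergence of the DFP method*, arXiv:2608.21708, 2026.

[6] W.F. Mascarenhas: *The BFGS method with exact line searches fails for non-convex objective functions*, Math. Programming 99 (2004) 49-61.

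[7] M.J.D. Powell: *Restart procedures for the conjugate gradient method*, Math. Programming 12 (1977) 241-254.

[8] M.J.D. Powell: *Nonconvex minimization calculations and the conjugate gradient method*, Lecture Notes in Mathematics 1066, Springer, Berlin, 1984, 122-141.

[9] D. Pu, W. Yu: *On the convergence property of the DFP algorithm*, Ann. Oper. Res. 24 (1990) 175-184.

[10] J. Vlček, L. Lukšan: *New variable metric methods for unconstrained minimization covering the large-scale case*, Report V-876, Prague, ICS AS CR, 2002.

[11] J. Vlček, L. Lukšan: *Additional properties of shifted variable metric methods*, Report V-899, Prague, ICS AS CR, 2004.

[12] J. Vlček, L. Lukšan: *Shifted limited-memory variable metric methods for large-scale unconstrained optimization*, J. Comput. Appl. Math. 186 (2006) 365-390.
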